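# On Certifying Hallucination Sizes in Inverse Problems: Finite-Sample Bounds and a Phase Transition at √5

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent and realistic decoder cannot hallucinate details larger than the diameter of the feasible set of its input. A data set reveals this diameter only from below, so the computed value is not an upper bound. We ask whether it becomes one when the noise level is deliberately overstated by a factor $c$. For Euclidean noise balls, the answer changes at $c=\sqrt5$. Above this value, the inflated diameter yields an error bound for all decoders and all admissible noise vectors at once. Its failure probability is bounded independently of the dimension, the forward map and the data distribution. At $c=\sqrt5$, every certification method needs a number of samples that is linear in the dimension, and below $\sqrt5$ it needs exponentially many. For every norm and every $c$, we determine the sample complexity up to an absolute constant and show that the inflated diameter attains it.

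## 1 Introduction

Learned reconstruction methods can return convincing images that contain false details. The user of such a method usually has no ground truth, and needs to know how large the false details in a given reconstruction can be. Consider the recovery of a signal $x$ from

$$y=f(x)+e,\qquad x\in\mathcal M_1,\quad |e|<\epsilon, \tag{1.1}$$

where $f$ is the forward map and $\mathcal M_1$ is the set of realistic signals. The signals that can explain $y$ form the feasible set $F_y$.

Iagaru, Gottschling, Hansen and Garnier [14] showed that $\operatorname{diam}F_y$ bounds the hallucinations of every consistent and realistic decoder. Since $\mathcal M_1$ is unknown, they replace $F_y$ by the data points it contains, and they prove that the resulting diameter converges from below. They caution that it is not an upper bound at finite sample size [14, Remark 3.4]. In their MRI and Sentinel-2 experiments, the errors do exceed it. Their algorithm takes the noise level as an input, which suggests a question.

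> *By how much must the noise level be overstated for the computed diameter to certify a reconstruction?*

We show that the critical factor is $\sqrt5$, and that no other algorithm can lower it.

### 1.1 Related Work

Feasible sets and kernel sizes determine the best achievable accuracy in (1.1) and explain why hallucinations occur [9, 10]. Computable versions are developed in [11, 12]. These bound the best average error on a constructed data set, rather than the error on an unseen signal.

Conformal prediction [21] and related calibration methods give distribution-free error bars in imaging [1]. Robust versions allow bounded perturbations of the input [8, 15]. They calibrate the score of a fixed model and control its sensitivity by smoothing or by a Lipschitz bound. The size of their output is not compared with that of the feasible sets. Likelihood-based confidence sets have also been used to detect hallucinations [7], and require a known noise distribution. Comparison with a slightly larger perturbation radius is the idea of tolerant robust learning [2], whose bounds depend on a hypothesis class and on the dimension.

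Our counting argument follows the pattern of Stone's lemma for nearest neighbours [20], whose constant is exponential in the dimension. It leads to configurations of balls that also govern the covering lemma of Chanillo and Muckenhoupt [5]. For that lemma, Mukherjee [18] recently found the sharp behaviour in fixed dimension as the dilation factor tends to $1$, as conjectured by Han and Lu [13]. We need the opposite regime, with a fixed factor and growing dimension. The three phases that we find resemble those of spherical codes near the right angle [19]. We also borrow the growth of enclosing radii from Bădoiu and Clarkson [3], and the passage to general norms from an argument of Bourgain recorded in [6].

### 1.2 Contributions

One geometric quantity controls all our results: the *chain number* $m=m_{\mathcal Y}(c)$ of the measurement space. The summaries below are informal, and the precise statements are in §3.

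**Main result 1.1** (The Inflated Diameter Bounds Hallucinations – Theorem 3.1). *Outside an event of probability $\alpha$, the following holds for every admissible noise vector. If at least $m/\alpha$ data points are feasible, then the distance from their mean to the ground truth is at most twice the diameter computed at noise level $c\epsilon$. The factor two tends to one as the number of feasible points grows.*

The triangle inequality then bounds the error of any decoder. In particular, there is no need to verify that the decoder is realistic.

**Main result 1.2** (A Phase Transition at $\sqrt5$ – Theorem 3.4). *For Euclidean noise balls, $m$ is exponential in the dimension if $1<c<\sqrt5$, linear if $c=\sqrt5$, and bounded if $c>\sqrt5$. In the last case an explicit recursion gives its exact value in high dimension. No norm avoids exponential growth below $\sqrt5$.*

**Main result 1.3** (No Method Does Better – Theorem 3.6). *Suppose that an error bound may fail with probability $\alpha$, and must be comparable to the true diameter at noise level $c\epsilon$ whenever $F_y$ has probability at least $\beta$. The optimal number of samples is of order $m/(\alpha\beta)$, and the inflated diameter attains it.*

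We also treat unknown noise levels (Theorem 3.7) and show that the threshold drops to $\sqrt3$ when the noise is independent of the signal (Proposition 3.8). A by-product is a dimension-free form of the Chanillo–Muckenhoupt lemma (Corollary 3.5).

## 2 Preliminaries

### 2.1 Problem Outline

We use the setting of [14]. The signal space $\mathcal X=\mathbb R^{d_1}$ carries a seminorm $\|\cdot\|$, such as a norm on a region of interest. The measurement space $\mathcal Y=\mathbb R^{d_2}$ carries a norm $|\cdot|$. Complex spaces are treated as real ones. The map $f:\mathcal X\to\mathcal Y$ is continuous, $\mathcal M_1\subset\mathcal X$ is a bounded Borel set, and $\mathcal E=\{e:|e|<\epsilon\}$.

A decoder $\phi$ assigns a non-empty compact set $\phi(y)\subset\mathcal X$ to each measurement. Its error at $x$ is $d(x,\phi(y))=\sup_{z\in\phi(y)}\|x-z\|$.

The data $X_1,\dots,X_N$ and the ground truth $X$ are independent samples from an unknown probability measure $\mu$ on $\mathcal M_1$. The noise is any element of $\mathcal E$, and it may depend on all of them. For a noise level $r>0$, put

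$$F_y(r)=\{x\in\mathcal M_1:|f(x)-y|<r\},\qquad I_y(r)=\{n\le N:X_n\in F_y(r)\}.$$

We write $k_y(r)$, $\bar X_y(r)$ and $D_y(r)$ for the number, the mean and the diameter of the points $(X_n)_{n\in I_y(r)}$. The empty set has diameter zero, and we omit $r$ when $r=\epsilon$. Thus $D_y$ is the output of Algorithms 1 and 2 in [14]. We call $D_y(c\epsilon)$ the *inflated diameter*.

### 2.2 Definitions

**Definition 2.1** (Chain Number). Let $c\ge1$. A *$c$-chain* of length $l$ is a sequence of pairs $(y_j,p_j)_{j=1}^l$ in $\mathcal Y\times\mathcal Y$ such that

$$|y_j|<1,\qquad |p_j-y_j|<1,\qquad |p_j-y_i|\ge c\quad\text{whenever } i<j.$$

The *chain number* $m_{\mathcal Y}(c)$ is the supremum of the lengths of $c$-chains.

**Remark 2.2.** Take $\epsilon=1$. A data point that is mapped to the origin is feasible for every $y_j$. The point $p_j$ is a noiseless measurement that could have produced $y_j$, yet it is missed by the inflated balls around all earlier $y_i$. For orthonormal vectors $u_j$, take $y_j\approx u_j$ and $p_j\approx2u_j$. Then $|p_j-y_i|^2\approx2^2+1^2$, which is the origin of $\sqrt5$.

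To compare methods, we ask that an error bound be both correct and useful.

**Definition 2.3** (Certificates). Let $\alpha,\beta\in(0,1)$ and $c,\Lambda\ge1$. Consider a measurable, possibly randomised, method that maps $y$ and the data to a point $\psi(y)\in\mathcal X$ and a radius $U(y)\in[0,\infty]$. It may depend on $f$, $\epsilon$, the norms and the parameters. It is an *$(\alpha,\beta,c,\Lambda)$-certificate* if the following hold for all $\mathcal M_1$ and $\mu$.

1. *Validity.* With probability at least $1-\alpha$, we have $\|X-\psi(y)\|\le U(y)$ for all $y\in f(X)+\mathcal E$.
2. *Informativeness.* For each $y$ with $\mu(F_y)\ge\beta$, we have $U(y)\le\Lambda\operatorname{diam}F_y(c\epsilon)$ with probability at least $3/4$.

If $\mathcal M_1$ were known, one could take $c=\Lambda=1$ and use no data [14, Proposition 3.3].

## 3 Main Results

We give the error bound in §3.1, evaluate its constant in §3.2, and show optimality among all methods in §3.3. Other assumptions on the noise are considered in §3.4. All proofs are in the Appendix.

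### 3.1 Finite-Sample Upper Bounds on Detail Transfer

We count the feasible data points whose distance to the ground truth exceeds the inflated diameter, under the worst admissible noise:

$$Z=\max_{y\in f(X)+\mathcal E}\#\{n\in I_y:\ \|X-X_n\|>D_y(c\epsilon)\}. \tag{3.1}$$

**Theorem 3.1** (The Inflated Diameter Bounds Hallucinations). *Let $c>1$, $m=m_{\mathcal Y}(c)$ and $\alpha\in(0,1)$. For every forward map, seminorm, distribution and sample size, the following hold.*

*(i) $\mathbb E Z\le m$.*

*(ii) The event $\{Z<m/\alpha\}$ has probability at least $1-\alpha$. On this event, for every $y\in f(X)+\mathcal E$ with $k_y\ge m/\alpha$ and every decoder $\phi$,*

$$d(X,\phi(y))\le d(\bar X_y,\phi(y))+\Big(1+\frac{m}{\alpha k_y}\Big)D_y(c\epsilon). \tag{3.2}$$

*(iii) For each $t\in\mathbb N$, with probability at least $1-2^{-t}$ the data satisfy*

$$\mathbb P(Z\ge m/\alpha\mid X_1,\dots,X_N)\le2t\alpha.$$

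The decoder in (ii) may have been trained on the same data. Part (iii) allows one data set to be reused for many reconstructions.

**Remark 3.2** (Consequence for Detail Transfer). Suppose that $\phi$ hallucinates $x_{det}$ of size $\eta$ on $X$, in the sense of [14, Definition 2.5]. At the measurement $y$ for which $X+x_{det}\in\phi(y)$, both $\eta$ and $\|x_{det}\|$ are at most $d(X,\phi(y))$. Both are therefore controlled by the computable right-hand side of (3.2). A consistent and realistic decoder has $\phi(y)\subset F_y$, and then this right-hand side is at most $\operatorname{diam}F_y+2\operatorname{diam}F_y(c\epsilon)$.

Multiplying the diameter by a safety factor does not improve the constant.

**Proposition 3.3** (The Constant is Exact). *Let $c,\Lambda\ge1$, and replace $D_y(c\epsilon)$ by $\Lambda D_y(c\epsilon)$ in (3.1). The supremum of $\mathbb EZ$ over all problems with measurement space $\mathcal Y$, all $\mu$ and all $N$ equals $m_{\mathcal Y}(c)$.*

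### 3.2 The Phase Transition

For $c\ge\sqrt5$, set $\rho_1=0$ and, as long as $\rho_j<1$, set

$$\rho_{j+1}=T(\rho_j),\qquad T(\rho)=\frac{c^2-1}{2\big(\sqrt{c^2-\rho^2}-1\big)}-1. \tag{3.3}$$

Let $M(c)$ be the number of terms that are smaller than $1$.

**Theorem 3.4** (A Phase Transition at $\sqrt5$).

*(i) For every norm, $m_{\mathcal Y}(1)=\infty$, and $m_{\mathcal Y}(c)=1$ for $c\ge3$. For $1<c<\sqrt5$ there is $a(c)>0$, depending only on $c$, such that*

$$\exp(a(c)d_2)\le m_{\mathcal Y}(c)\le\Big(\frac{c+1}{c-1}\Big)^{d_2}.$$

*The upper bound holds for all $c>1$. For the Euclidean norm one can take $a(c)=(5-c^2)^2/32$.*

*(ii) For the Euclidean norm and $c\ge\sqrt5$,*

$$\min\{M(c),\,d_2+1\}\le m_{\mathcal Y}(c)\le\min\{M(c),\,30d_2+41\}.$$

*In particular, $m_{\mathcal Y}(c)=M(c)$ when $d_2\ge M(c)-1$.*

*(iii) We have $M(\sqrt5)=\infty$, and $M(c)\le1+32/(c^2-5)$ for $c>\sqrt5$. As $c\downarrow\sqrt5$,*

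$$M(c)\sim\frac{16}{3(c^2-5)}.$$

*(iv) For the maximum norm, $m_{\mathcal Y}(c)\ge2^{d_2}$ for all $1\le c<3$.*

The same threshold appears in the covering problem of [5, 13, 18]. The *multiplicity* of a family of balls is the largest number of them with a common point.

**Corollary 3.5** (Dimension-Free Covering). *Every finite family of open balls in $\mathcal Y$ has a subfamily of multiplicity at most $m_{\mathcal Y}(c)$ whose concentric $c$-dilates cover the original union. For Euclidean balls, a bound independent of the dimension is possible if and only if $c>\sqrt5$.*

### 3.3 Fundamental Limits of Certification

**Theorem 3.6** (Sample Complexity of Certification). *Let $0<\alpha\le1/16$, $0<\beta\le1/2$, $\Lambda\ge2$, $c\ge1$ and $m=m_{\mathcal Y}(c)$.*

*(i) Suppose that $N\ge2m/(\alpha\beta)$. Return $\psi(y)=\bar X_y$ and $U(y)=2D_y(c\epsilon)$ when $k_y\ge m/\alpha$, and return $U(y)=\infty$ otherwise. This is an $(\alpha,\beta,c,\Lambda)$-certificate for every forward map and seminorm.*

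*(ii) Suppose that $N\le m/(128\alpha\beta)$. Then no $(\alpha,\beta,c,\Lambda)$-certificate exists for the linear problem*

$$\mathcal X=\mathcal Y\times\mathbb R,\qquad f(p,s)=p,\qquad\|(p,s)\|=|s|. \tag{3.4}$$

Problem (3.4) is the inpainting of a single pixel. For Euclidean noise balls, Theorems 3.4 and 3.6 give the following picture.

| Inflation factor | Order of the optimal sample size |
|---|---|
| $c=1$ | no finite size suffices |
| fixed $c\in(1,\sqrt5)$ | $\exp(\Theta(d_2))/(\alpha\beta)$ |
| $c=\sqrt5$ | $d_2/(\alpha\beta)$ |
| $\sqrt5<c\le3$ | $\min\{d_2,(c^2-5)^{-1}\}/(\alpha\beta)$ |

### 3.4 Unknown Noise Levels and Independent Noise

In the MRI experiment of [14], the relevant noise level is unknown and the data set yields no non-trivial feasible sets. It is then natural to increase the noise level until enough data points are feasible. This costs nothing in probability if the acceptable hallucination size is fixed beforehand.

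**Theorem 3.7** (Choosing the Noise Level After the Measurement). *Fix $\eta\ge0$, $c>1$ and $\alpha\in(0,1)$, and let $m=m_{\mathcal Y}(c)$. With probability at least $1-\alpha$,*

$$\|X-\bar X_y(r)\|\le\Big(1+\frac m{\alpha k_y(r)}\Big)\eta$$

*for all $y\in\mathcal Y$ and all $r>|y-f(X)|$ such that $k_y(r)\ge m/\alpha$ and $D_y(cr)\le\eta$.*

Part of the factor $\sqrt5$ is the price of allowing the noise to depend on the signal.

**Proposition 3.8** (Independent Noise Has Threshold $\sqrt3$). *Let $\mathcal Y$ be Euclidean with $d_2\ge2$. Require validity only at $y=f(X)+e$, where $e\in\mathcal E$ has an arbitrary unknown distribution and is independent of all other variables.*

*(i) If $c>\sqrt3$, then (3.2) holds with probability at least $1-\alpha$ under the same condition on $k_y$, and Theorem 3.6(i) holds, with $m$ replaced throughout by*

$$\Big\lceil\frac8{c^2-3}\Big\rceil\Big(1+\frac4{c^2-3}\Big).$$

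*(ii) If $1<c<\sqrt3$, then Theorem 3.6(ii) holds with $m$ replaced by $\exp\big((d_2-1)(3-c^2)^2/8\big)$.*

## 4 A Method for Certifying Reconstructions

For Euclidean noise balls, Theorem 3.1 extends the decoder-agnostic method of [14] as follows.

1. Fix the seminorm, the level $\alpha$ and a factor $c>\sqrt5$.
2. Given $y$, find the feasible data points. If there are fewer than $M(c)/\alpha$, issue no bound.
3. Otherwise, compute the diameter at noise level $c\epsilon$ and report (3.2) with $m=M(c)$.

Iterating (3.3) gives these values.

| $c$ | $3$ | $2.7$ | $2.6$ | $2.5$ | $2.4$ | $2.3$ | $\sqrt5$ |
|---|---|---|---|---|---|---|---|
| $M(c)$ | $1$ | $2$ | $3$ | $4$ | $7$ | $18$ | $\infty$ |

For example, take $c=2.5$ and $\alpha=0.05$. A bound is issued once $80$ data points are feasible. With $800$ feasible points, it places the ground truth within $1.1\,D_y(2.5\epsilon)$ of their mean. The low-resolution Sentinel-2 patches in [14] have dimension $64$. In that dimension the volume bound of Theorem 3.4(i) exceeds $10^{23}$, whereas the true constant is $4$.

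## 5 Discussion

The failure of the computed diameter in [14] cannot be removed by a better estimator. By Theorem 3.6, no distribution-free certificate exists at the nominal noise level, even with one measurement and an arbitrarily large safety factor. Once the noise level is overstated, the original algorithm uses the data optimally up to a constant.

The guarantees have limits. They bound the probability that a bound is issued and is wrong, and they are not conditional on $y$. The region of interest must be chosen in advance. The samples must be independent, which patches cut from one image need not be. The inflated diameter can also be much larger than the nominal one, and we have not measured this gap on imaging data.

The dimension-free threshold depends on the shape of the noise set. It is $\sqrt5$ for Euclidean balls, which is the smallest possible value, and $3$ for cubes. We have not determined it for the other $\ell^q$ balls.

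## 6 Conclusion

Feasible sets computed from data give upper bounds on hallucinations as well as lower bounds, provided that the noise level is overstated. The chain number determines the sample size needed by the best possible method. For Euclidean noise balls, this sample size is independent of the dimension exactly when the inflation factor exceeds $\sqrt5$.

## Appendix: Proofs

After rescaling, we take $\epsilon=1$. The maxima over $y$ and $r$ below are Borel functions of the samples. Indeed, the tuples $(f(X),f(X_1),\dots,f(X_N))$ for which prescribed index sets occur form a projection of a $\sigma$-compact set. We also use that every subsequence of a chain is a chain.

### A.1 Proof of Theorem 3.1

Fix $t\in\mathbb N$ and points $x_1,\dots,x_{N+t}\in\mathcal M_1$. For an index $i$ and a set $S$ of $N$ other indices, let $Z(i,S)$ be the value of (3.1) with ground truth $x_i$ and data $(x_j)_{j\in S}$. Put $Z_i=\max_SZ(i,S)$.

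**Lemma A.1.** *We have $\sum_iZ_i\le tm(N+t)$.*

*Proof.* Choose $S_i$ and $y_i$ that attain $Z_i$, and let $A_i\subset S_i$ be the set of indices counted. It suffices to show that each index $n$ lies in at most $tm$ of the sets $A_i$.

List the indices $i$ with $n\in A_i$ in non-decreasing order of $\|x_i-x_n\|$. If $j$ comes after $i$ and $j\in S_i$, then

$$|f(x_j)-y_i|\ge c. \tag{A.1}$$

Otherwise both $x_j$ and $x_n$ would enter the inflated diameter at $y_i$. That diameter would be at least $\|x_j-x_n\|\ge\|x_i-x_n\|$, contradicting $n\in A_i$.

Keep the first index $i$ of the list, discard the later indices outside $S_i$, and repeat with the remaining list. Each step discards at most $t-1$ indices, so at least a fraction $1/t$ of the list is kept. By (A.1), the pairs $(y_i-f(x_n),\,f(x_i)-f(x_n))$ of the kept indices form a $c$-chain. Hence the list has at most $tm$ entries. ∎

Now let the $x_i$ be independent samples from $\mu$. The vector $(Z_i)$ is then exchangeable. For $t=1$, each $Z_i$ is distributed as $Z$, which proves (i).

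The probability bound in (ii) is Markov's inequality. Suppose that $Z<m/\alpha\le k_y$, and write $D=D_y(c)$. All but at most $Z$ feasible data points are within $D$ of $X$, and at least one is. The others are within $D$ of that point, and hence within $2D$ of $X$. Therefore

$$\|X-\bar X_y\|\le\frac1{k_y}\sum_{n\in I_y}\|X-X_n\|\le\Big(1+\frac Z{k_y}\Big)D. \tag{A.2}$$

The triangle inequality gives (3.2).

For (iii), let $\pi$ be the conditional probability in the statement. The set $W=\{i:Z_i\ge m/\alpha\}$ has at most $t\alpha(N+t)$ elements by Lemma A.1. Regard the last $t$ samples as independent ground truths for the first $N$. Exchangeability gives

$$\mathbb E\pi^t\le\mathbb P\big(\{N+1,\dots,N+t\}\subset W\big)=\mathbb E\,\frac{\binom{\#W}{t}}{\binom{N+t}t}\le(t\alpha)^t.$$

By Markov's inequality, $\mathbb P(\pi>2t\alpha)\le2^{-t}$. ∎

### A.2 Proof of Proposition 3.3

The upper bound follows from Theorem 3.1(i), and is vacuous when $m_{\mathcal Y}(c)=\infty$.

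For the lower bound, take a $c$-chain of length $l$, the problem (3.4), and $L>\Lambda$. For large $N$, put $q=N^{-1/2}$ and $Q=N^3$. Let group $j$ consist of the points

$$(p_j,\,L^{(j-1)Q+s}),\qquad s=1,\dots,Q.$$

Give each of these points mass $q/Q$, and give $(0,0)$ mass $1-lq$.

Draw $N+1$ samples, and let $N_0$ be the number equal to $(0,0)$. With probability at least $1-l(1-q)^{N+1}-(N+1)^2/Q$, which tends to $1$, every group is hit and no point of a group is drawn twice.

On this event, take the highest sample of group $j$ as the ground truth, with height $h$, and take $y=y_j$. The later groups lie outside $F_y(c)$. All other samples in $F_y(c)$ therefore have height in $[0,h/L]$, so $\Lambda D_y(c)<h$. All $N_0$ samples at the origin are counted. Thus $\sum_iZ_i\ge lN_0$ for the modified counts. Since $N_0/(N+1)\to1$ in probability, exchangeability gives $\liminf_N\mathbb EZ\ge l$. ∎

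### A.3 Proof of Theorem 3.4(i) and (iv)

**Elementary bounds.** On a line in $\mathcal Y$, the points $y_j=j/(l+1)$ and $p_j=1+(j-1)/(l+1)$ form a $1$-chain of any length $l$.

In any chain, $|p_j-y_i|<3$, so $m_{\mathcal Y}(c)=1$ for $c\ge3$. Moreover, $|y_j-y_i|>c-1$ for $i<j$. The balls of radius $(c-1)/2$ around the $y_j$ are thus disjoint and lie in the ball of radius $(c+1)/2$ around the origin. Comparing volumes gives the upper bound in (i).

For (iv), take the pairs $(cu/3,\,2cu/3)$ with $u\in\{-1,1\}^{d_2}$.

**The Euclidean lower bound.** For $0<\tau<1$, a cap $\{v:\langle v,u\rangle\ge\tau\}$ of the unit sphere in $\mathbb R^n$ has normalised measure at most $\exp(-n\tau^2/2)$ [4, Lemma 2.2]. The caps around a maximal set of unit vectors with pairwise inner products below $\tau$ cover the sphere. Hence there are unit vectors $u_1,\dots,u_l$ with

$$\langle u_i,u_j\rangle<\tau\quad(i\ne j),\qquad l\ge\exp(n\tau^2/2). \tag{A.3}$$

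Take $n=d_2$ and $\tau=(5-c^2)/4$. Then $|2u_j-u_i|^2>c^2$ for $i\ne j$, so $(\theta u_j,2\theta u_j)_j$ is a $c$-chain for $\theta<1$ close to $1$.

**General norms.** We use the following consequence of Milman's quotient of subspace theorem [16] and his version of Dvoretzky's theorem [17]. For each $\delta>0$ there is $b(\delta)>0$ such that every $d_2$-dimensional normed space has a quotient $V$ of a subspace, with $\dim V\ge b(\delta)d_2$, that carries a Euclidean norm satisfying

$$(1+\delta)^{-1}|v|_2\le|v|_V\le|v|_2.$$

Choose $\delta$ with $(1+\delta)c<\sqrt5$. A Euclidean $(1+\delta)c$-chain is a $c$-chain in $V$. Lift each $y_j$ and each $p_j-y_j$ to a vector of norm less than $1$, and add the two lifts to lift $p_j$. The quotient map does not increase norms, so the lifts form a $c$-chain in $\mathcal Y$. ∎

### A.4 Proof of Theorem 3.4(ii)

Put $g(\rho)=\sqrt{c^2-\rho^2}-1$. For $0\le\rho<1$ we have $g(\rho)>1$. The map $T$ is increasing, and the identity $(g(\rho)+1)^2+\rho^2=c^2$ gives

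$$T(\rho)=\frac{g(\rho)^2+\rho^2}{2g(\rho)}. \tag{A.4}$$

**Step 1: $m_{\mathcal Y}(c)\le M(c)$.** Take a $c$-chain. Probability weights $\lambda_i$ on $y_1,\dots,y_j$ have mean $z=\sum\lambda_iy_i$ and variance

$$s^2=\sum\lambda_i|y_i-z|^2\le\sum\lambda_i|y_i|^2<1.$$

We show by induction that some weights have $s\ge\rho_j$. This forces $\rho_j<1$ for every index of the chain. The case $j=1$ is trivial.

Given such weights for $j$, we have

$$c^2\le\sum\lambda_i|p_{j+1}-y_i|^2=|p_{j+1}-z|^2+s^2.$$

Hence $|y_{j+1}-z|\ge g(s)$. Give $y_{j+1}$ the weight $\lambda=(g(s)^2-s^2)/(2g(s)^2)$, and multiply the old weights by $1-\lambda$. The new variance is

$$(1-\lambda)\big(s^2+\lambda|y_{j+1}-z|^2\big)\ge(1-\lambda)\big(s^2+\lambda g(s)^2\big)=T(s)^2\ge\rho_{j+1}^2.$$

**Step 2: the lower bound.** Let $l\le\min\{M(c),d_2+1\}$. By continuity there is $c'>c$ with $M(c')\ge l$. In this step, $g$ and $\rho_j$ refer to $c'$.

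Take orthonormal vectors $u_1,\dots,u_{l-1}$. Set $w_1=q_1=z_1=0$ and

$$w_{j+1}=z_j+g(\rho_j)u_j,\qquad q_{j+1}=w_{j+1}+u_j,\qquad z_{j+1}=w_{j+1}-\rho_{j+1}u_j.$$

The vector $u_j$ is orthogonal to $z_j,w_1,\dots,w_j$. By (A.4),

$$\rho_j^2+(g(\rho_j)-\rho_{j+1})^2=\rho_{j+1}^2.$$

Induction therefore gives $|w_i-z_j|=\rho_j$ for all $i\le j$. It follows that

$$|q_{j+1}-w_i|^2=(g(\rho_j)+1)^2+\rho_j^2=c'^2\qquad(i\le j).$$

Thus $y_j=(c/c')(w_j-z_l)$ and $p_j=(c/c')(q_j-z_l)$ form a $c$-chain of length $l$.

**Step 3: $m_{\mathcal Y}(c)\le30d_2+41$.** It suffices to show that a $\sqrt5$-chain of length $2n$ has $n\le15d_2+20$. We show that its second half is nearly orthonormal, and then use a rank bound.

Put $u_j=p_j/2$, $v_j=y_j-u_j$ and $a_j=\sqrt{1-|u_j|^2}$. The parallelogram law gives

$$2a_j^2=2|v_j|^2+(1-|y_j|^2)+(1-|p_j-y_j|^2).$$

Hence $|v_j|\le a_j$ and $|y_j|^2\ge1-2a_j^2$. For $i<j$, expanding $|2u_j-y_i|^2\ge5$ gives $\langle u_j,y_i\rangle\le-a_j^2$. Therefore

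$$\langle y_j,y_i\rangle\le\langle v_j,y_i\rangle-a_j^2\qquad(i<j). \tag{A.5}$$

The partial sums $S_j=y_1+\dots+y_j$ thus satisfy

$$|S_{j+1}|^2\le|S_j|^2+1+2a_{j+1}|S_j|-2ja_{j+1}^2. \tag{A.6}$$

The last two terms sum to at most $|S_j|^2/(2j)$, so $|S_j|^2\le2j$ by induction. Applying this to subsequences gives

$$\Big|\sum_{i\in A}y_i\Big|^2\le2\,\#A\qquad\text{for every index set }A. \tag{A.7}$$

Next, $2a_{j+1}|S_j|\le ja_{j+1}^2+|S_j|^2/j\le ja_{j+1}^2+2$. Inserting this in (A.6) yields

$$ja_{j+1}^2\le|S_j|^2-|S_{j+1}|^2+3.$$

Sum over $n\le j<2n$. With $J=\{n+1,\dots,2n\}$, we obtain $\sum_{j\in J}a_j^2\le5$.

Let $G$ be the Gram matrix of $(y_j)_{j\in J}$. Then $\operatorname{tr}G\ge n-10$. For fixed $j$, apply (A.5) and (A.7) to $A=\{i\in J:i<j,\ G_{ij}>0\}$. The entries $G_{ij}$ with $i\in A$ sum to at most $a_j\sqrt{2n}$. By Cauchy–Schwarz, all positive entries of $G$ together sum to at most

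$$n+2\sqrt{2n}\sqrt{5n}<7.5\,n.$$

The sum of all entries of a Gram matrix is non-negative, so $\sum|G_{ij}|\le15n$. Since $|G_{ij}|\le1$, also $\sum G_{ij}^2\le15n$.

Finally, $G$ has rank at most $d_2$. For $n\ge10$ this gives

$$n(n-20)\le(\operatorname{tr}G)^2\le d_2\sum G_{ij}^2\le15nd_2.$$

Hence $n\le15d_2+20$. ∎

### A.5 Proof of Theorem 3.4(iii)

For $c\ge3$ we have $\rho_2=(c-1)/2\ge1$, so $M(c)=1$.

For $\sqrt5\le c\le3$, let $\rho_*\in[1,2)$ solve $\rho_*^2+(\rho_*+1)^2=c^2$. Then $g(\rho_*)=T(\rho_*)=\rho_*$. Since $T$ is strictly increasing on $[0,\rho_*]$, every gap $h_j=\rho_*-\rho_j$ is positive. At $c=\sqrt5$ we have $\rho_*=1$, so $M(\sqrt5)=\infty$.

The identities

$$T(\rho)-\rho=\frac{(g(\rho)-\rho)^2}{2g(\rho)},\qquad (g(\rho)-\rho_*)(g(\rho)+\rho_*+2)=\rho_*^2-\rho^2$$

give $h_{j+1}=h_j-\kappa_jh_j^2$, where

$$\kappa_j=\frac1{2g(\rho_j)}\Big(1+\frac{\rho_*+\rho_j}{g(\rho_j)+\rho_*+2}\Big)^2.$$

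Since $g\le2$, we have $\kappa_j\ge1/4$. Therefore

$$\frac1{h_{j+1}}-\frac1{h_j}=\frac{\kappa_j}{1-\kappa_jh_j}\ge\frac14. \tag{A.8}$$

For $c>\sqrt5$, the condition $\rho_j<1$ is equivalent to $1/h_j<H$, where

$$H=\frac1{\rho_*-1}=\frac{2(\rho_*+2)}{c^2-5}\le\frac8{c^2-5}.$$

With (A.8), this gives $M(c)\le1+32/(c^2-5)$.

By (A.8), $h_j\le4/(j-1)$. The increments in (A.8) therefore tend to $9/8$ as $j\to\infty$ and $c\downarrow\sqrt5$ jointly. For each fixed $j$, continuity shows that $\rho_j<1$ and that $1/h_j$ stays bounded as $c\downarrow\sqrt5$. Since $1/h_{M(c)}<H\le1/h_{M(c)+1}$, we conclude that

$$M(c)\sim\frac89H\sim\frac{16}{3(c^2-5)}.\qquad∎$$

### A.6 Proof of Theorem 3.6

**Part (i).** Validity follows from Theorem 3.1(ii). If $\mu(F_y)\ge\beta$, then $k_y$ is binomial with mean $\lambda\ge2m/\alpha\ge32$. Chebyshev's inequality gives $\mathbb P(k_y<m/\alpha)\le4/\lambda<1/4$. Informativeness follows because $D_y(c)\le\operatorname{diam}F_y(c)$.

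**Part (ii).** Take a $c$-chain of length $l\ge128\alpha\beta N$. Put

$$B=\Big\lfloor\frac1{2\beta}\Big\rfloor\ge\frac1{4\beta},\qquad q=\frac{8\alpha}{Bl},\qquad L=2\Lambda+1.$$

Then $Nq\le1/4$. Choose $z_1,\dots,z_B\in\mathcal Y$ at mutual distances at least $c+3$.

For $\sigma\in\{-1,0,1\}^{B\times l}$, define $\mu_\sigma$ by drawing a label and mapping it to a signal.

- Label $(b,0)$ has probability $(1-8\alpha)/B\ge\beta$ and gives the signal $(z_b,0)$.
- Label $(b,j)$, for $1\le j\le l$, has probability $q$ and gives the signal $(z_b+p_j,\ \sigma_{bj}L^j)$.

Let $\mathcal M_1$ be the support of $\mu_\sigma$. Suppose that a certificate exists. We use the same labels and the same internal randomness for all $\sigma$.

Fix $(b,j)$ and all entries of $\sigma$ other than $\sigma_{bj}$. The measurement $y=z_b+y_j$ is admissible for the signal with label $(b,j)$, and $\mu_\sigma(F_y)\ge\beta$. The set $F_y(c)$ contains only signals with labels $(b,i)$ for $i\le j$. If $\sigma_{bj}=0$, its diameter is at most $2L^{j-1}$. Informativeness then gives $U(y)<L^j$ with probability at least $3/4$.

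With probability at least $1-Nq\ge3/4$, the label $(b,j)$ does not occur in the data. The output is then the same for all three values of $\sigma_{bj}$. So, with probability at least $1/2$, there is a common output and it has $U(y)<L^j$.

The signals for $\sigma_{bj}=1$ and $\sigma_{bj}=-1$ are $2L^j$ apart, so such an output misses at least one of them. Averaged over the three values of $\sigma_{bj}$, the certificate misses the signal with label $(b,j)$ with probability at least $1/6$.

The label of $X$ is independent of the data and of the internal randomness. For uniformly random $\sigma$, validity therefore fails with probability at least $Blq/6=4\alpha/3$. Some $\sigma$ has failure probability greater than $\alpha$, which is a contradiction. ∎

### A.7 Proofs of Theorem 3.7 and Corollary 3.5

**Lemma A.2.** *Let $r_1\ge\dots\ge r_l>0$. Suppose that $|y_j|<r_j$, $|p_j-y_j|<r_j$, and $|p_j-y_i|\ge cr_i$ for $i<j$. Then $l\le m_{\mathcal Y}(c)$.*

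*Proof.* For $i<j$, since $c\ge1$,

$$\Big|p_j-\frac{r_j}{r_i}y_i\Big|\ge cr_i-(r_i-r_j)\ge cr_j.$$

Hence $(y_j/r_j,\,p_j/r_j)_j$ is a $c$-chain. ∎

*Proof of Theorem 3.7.* Let $Z'$ be the maximum of $\#\{n\in I_y(r):\|X-X_n\|>\eta\}$ over all $(y,r)$ with $r>|y-f(X)|$ and $D_y(cr)\le\eta$. Set $Z'=0$ if there is no such pair.

Among $N+1$ points, let each $x_i$ in turn be the ground truth. Choose a maximiser $(y_i,r_i)$ when one exists, and let $A_i$ be the set of indices counted.

Suppose that $n\in A_i\cap A_j$ with $i\ne j$. Then $\|x_j-x_n\|>\eta$, and $x_n\in F_{y_i}(cr_i)$. The diameter condition at $y_i$ forces $|f(x_j)-y_i|\ge cr_i$. Order the indices $i$ with $n\in A_i$ by non-increasing $r_i$, and translate by $-f(x_n)$. Lemma A.2 shows that there are at most $m$ of them.

Exchangeability now gives $\mathbb EZ'\le m$. We conclude by Markov's inequality and the argument for (A.2), with $\eta$ in place of $D$. ∎

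*Proof of Corollary 3.5.* Go through the balls in non-increasing order of radius. Keep a ball if it contains a point outside the $c$-dilates of the balls already kept. The dilates of the kept balls cover the union. Given a point, translate it to the origin and apply Lemma A.2 to the kept balls that contain it. This bounds the multiplicity by $m_{\mathcal Y}(c)$, which is at most $M(c)$ for Euclidean balls and $c>\sqrt5$.

For $c\le\sqrt5$, let $u_0,\dots,u_{d_2}$ be the unit vertices of a centred regular simplex. Then $|2u_j-u_i|^2=5+4/d_2>c^2$ for $i\ne j$. For $\theta<1$ close to $1$, the unit ball around $\theta u_j$ contains $2\theta u_j$, and this point lies in no other dilate. All $d_2+1$ balls must therefore be kept, and they all contain the origin. ∎

### A.8 Proof of Proposition 3.8

**Part (i).** Condition on $e$, and repeat Lemma A.1 with $t=1$ and $y_i=f(x_i)+e$. The resulting chains satisfy $y_j-p_j=e$ for all $j$, so it suffices to bound the length of such chains.

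Put $\Delta=c^2-3$. Split $(-1,1)$ into $\lceil8/\Delta\rceil$ intervals of length at most $\Delta/4$. If $i<j$, and $\langle e,y_i\rangle$ and $\langle e,y_j\rangle$ lie in the same interval, then

$$c^2\le|y_j-y_i-e|^2\le3-2\langle y_i,y_j\rangle+\Delta/2.$$

Hence $\langle y_i,y_j\rangle\le-\Delta/4$. If $n$ indices share an interval, expanding the squared norm of the sum of their vectors gives $0\le n-n(n-1)\Delta/4$. Thus $n\le1+4/\Delta$. The proofs of Theorems 3.1(ii) and 3.6(i) now apply unchanged.

**Part (ii).** Fix a unit vector $u_0$, and apply (A.3) in its orthogonal complement with $\tau=(3-c^2)/2$. Then $|u_j-u_0-u_i|^2>c^2$ for distinct $i,j\ge1$. For $\theta<1$ close to $1$, the points $y_j=\theta u_j$ and $p_j=\theta(u_j-u_0)$ form a $c$-chain of the required length.

The proof of Theorem 3.6(ii) uses validity only for the noise vectors $y_j-p_j$. Here they all equal the deterministic vector $\theta u_0$, so that proof applies. ∎
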